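# The Exact Convergence Rate of Sign-Compressed Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCAMS (Wang, Lin and Chen, 2022) combines an adaptive server with error feedback, and its most successful compressor is the scaled sign. Its convergence guarantee treats the contraction factor of the compressor as a constant. For the scaled sign, however, this factor depends on the vector being compressed, which includes the client's accumulated error. We determine the rate when nothing is assumed about that vector. Suppose the coordinates of each stochastic gradient have a bounded $p$-th moment. In high dimension, the tuned worst-case rate on smooth nonconvex problems is
$$\Theta\big(T^{-\frac{p-2}{2p-2}}\big),$$
with no speedup from more clients or more local steps. Under full participation we also find the exact dependence on the dimension. When $n$ of $m$ clients participate and $p$ is finite, stale errors replace $T$ by $Tn/m$, and this is tight in the step-size regime we analyze. For $p>2$, the lower bounds hold even though every local update is almost exactly a multiple of a sign vector.

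## 1 Introduction

In federated learning, clients train a shared model by repeatedly sending updates to a server, and these uploads are often the bottleneck. FedCAMS (Wang et al., 2022) compresses each upload, stores the compression error on the client, and runs AMSGrad on the server. In its authors' experiments, the scaled sign compressor stays close to uncompressed training at about one bit per coordinate.

Wang et al. state a rate of $O(1/\sqrt{TKm})$ for $T$ rounds, $K$ local steps and $m$ clients. They assume that $\|\mathcal C(\mathbf u)-\mathbf u\|\le q\|\mathbf u\|$ and that compression nearly commutes with averaging. For the scaled sign,
$$q(\mathbf u)^2=1-\frac{\|\mathbf u\|_1^2}{d\|\mathbf u\|^2}.$$

There are two ways to use this formula, and each has a difficulty.

1. *The uniform value* $q^2=1-1/d$ gives no useful bound until $T$ exceeds $d$. Their ResNet-18 experiment has $d\approx10^7$ and $T=500$.
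2. *The value along the trajectory* is determined by the algorithm, because $\mathbf u$ contains the accumulated error. Heterogeneous clients have nonzero gradients even at a stationary point, so this error can keep building up.

In this paper we ask how fast FedCAMS with the scaled sign converges under assumptions on the gradients alone. Our contributions are as follows.

- Under a $p$-th moment bound on the gradient coordinates, we show that compression contributes at most
$$O\Big(\min\Big\{\bar T^{-\frac{p-2}{2p-2}},\ \big(d^{1/2+1/p}/\bar T\big)^{2/3}\Big\}\Big),\qquad \bar T=Tn/m,$$
to the squared gradient norm. We use neither a contraction assumption nor a compression dissimilarity assumption.
- Under full participation, we prove a matching lower bound for all learning rates, all numbers of local steps and both stabilization options. As a consequence, the rate $1/\sqrt{TKm}$ is reached in the worst case only after order $d^{2+4/p}(Km)^3$ rounds.
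- Under partial participation, we prove a matching lower bound in high dimension for finite $p$, in the step-size regime of the upper bound. The slowdown from stale errors therefore affects the leading term.

**Notation:** $\|\cdot\|$ is the Euclidean norm. Scalar operations on vectors act coordinatewise, $z_+=\max\{z,0\}$, and $\operatorname{av}[\mathbf x]=\frac1d\sum_jx_j$. For $p\in[2,\infty]$ let
$$\|\mathbf x\|_{(p)}=d^{1/2-1/p}\|\mathbf x\|_p .$$
This norm is nondecreasing in $p$. It equals $\|\mathbf x\|$ if $p=2$ or if all $|x_j|$ are equal. The letters $c,C$ denote positive absolute constants, independent of $p$.

## 2 Related Work

**Sign Compression with Error Feedback:** Error feedback entered distributed training through 1-bit SGD (Seide et al., 2014). Stich et al. (2018) and Karimireddy et al. (2019) analyzed it using a virtual iterate, which our upper bound modifies.

Karimireddy et al. are the closest predecessor. With $\delta=1-q^2$, their bound has a compression term of order $(\delta T)^{-2/3}$ after tuning. They point out that, for the scaled sign, $\delta$ is the density of the error-corrected gradient and can be as small as $1/d$. They measure this density experimentally. We show that the resulting guarantee $(d/T)^{2/3}$ is tight for heterogeneous clients when $p=2$, and we replace it by the exact rate for every $p>2$.

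Other approaches change the compressor, using blocks (Zheng et al., 2019) or random rotations (Vargaftik et al., 2021). Moayedikia (2026) obtains dimension-free buffer bounds for a different recursion, in which the buffer decays.

**Compressed Federated Learning:** FedCAMS builds on the adaptive servers of Reddi et al. (2021). Li and Li (2023) analyze a closely related method. Their upper bound loses a factor $\sqrt{m/n}$ under partial participation, and for sign compression they take $\delta$ to be the inverse block size. Newer error feedback methods remove the bounded gradient assumption (Richtárik et al., 2021; Fatkhullin et al., 2023; Gao et al., 2024). Their bounds contain a term $1/(\delta T)$, so for the scaled sign they also need $T>d$.

**Lower Bounds:** Huang et al. (2022) and Berg Thomsen et al. (2025, 2026) consider the worst compressor in a class. Such results do not determine the rate for one given compressor. Our constructions fit a smooth function along a trajectory prescribed in advance, as in Cartis et al. (2010) and Drori and Shamir (2020). The additional ingredient is a rotating gradient that is absorbed entirely by the error buffers.

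## 3 Problem and Method

We consider
$$\min_{\mathbf x\in\mathbb R^d}f(\mathbf x)=\frac1m\sum_{i=1}^mF_i(\mathbf x),\qquad f(\mathbf x_1)-\inf f\le D .$$

### 3.1 FedCAMS with the Scaled Sign

Let $\mathcal C(\mathbf u)=\operatorname{av}[|\mathbf u|]\operatorname{sign}(\mathbf u)$, with $\operatorname{sign}(0)=1$.

> **Algorithm 1** (FedCAMS; Wang et al., 2022). Set $\mathbf m_0=\mathbf v_0=\hat{\mathbf v}_0=\mathbf e_1^i=0$. For $t=1,\dots,T$:
>
> 1. Draw a set $\mathcal S_t$ of $n$ clients uniformly, independently of the past.
> 2. Each $i\in\mathcal S_t$ takes $K$ SGD steps of size $\eta_l$ from $\mathbf x_t$. Call the displacement $\Delta_t^i$.
> 3. It sends $\hat\Delta_t^i=\mathcal C(\Delta_t^i+\mathbf e_t^i)$ and stores $\mathbf e_{t+1}^i=\Delta_t^i+\mathbf e_t^i-\hat\Delta_t^i$. The other clients keep their errors.
> 4. The server forms $\hat\Delta_t=\frac1n\sum_{i\in\mathcal S_t}\hat\Delta_t^i$, then $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\hat\Delta_t$ and $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\hat\Delta_t^2$.
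> 5. *Option 1:* $\hat{\mathbf v}_t=\max(\hat{\mathbf v}_{t-1},\mathbf v_t,\epsilon)$ and $\mathbf x_{t+1}=\mathbf x_t+\eta\,\mathbf m_t/\sqrt{\hat{\mathbf v}_t}$.
>
>    *Option 2:* $\hat{\mathbf v}_t=\max(\hat{\mathbf v}_{t-1},\mathbf v_t)$ and $\mathbf x_{t+1}=\mathbf x_t+\eta\,\mathbf m_t/(\sqrt{\hat{\mathbf v}_t}+\epsilon)$.

Here $\eta,\eta_l,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. We call a round in which a client participates a *visit* of that client.

### 3.2 How the Error Changes the Compressor

The following informal picture explains the exponent. Measure coordinates in units of their typical size. A $p$-th moment bound allows a fraction $1/R$ of them to have size $R^{1/p}$. One shared scale cannot serve these coordinates at first. Their errors grow to about $R^{1+1/p}$ before the scale catches up.

Signs on these coordinates are then frozen. A zero-sum signal of amplitude $R^{1/p}$ and period $R$ changes neither the signs nor the scale, so the server never sees it. Its mean square is $R^{-1+2/p}$. A delay of $R$ rounds costs $R/T$, and the two quantities balance at $T^{-(p-2)/(2p-2)}$.

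The lower bounds make this hiding exact. The upper bound must exclude every worse input sequence, although neither the buffer nor the scale is bounded uniformly in $d$ and $t$.

## 4 Convergence Analysis

**Assumption 4.1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2** (Bounded Coordinate Moment). For some $p\in[2,\infty]$, every stochastic gradient $\mathbf g$ satisfies $\|\mathbf g\|_{(p)}\le G$.

The case $p=2$ is the bounded gradient assumption of Wang et al. Larger $p$ means that gradients are more evenly spread. For example, $\|\mathbf g\|_{(4)}^4/\|\mathbf g\|^4$ is the uncentered kurtosis of the coordinates of $\mathbf g$.

**Assumption 4.3** (Bounded Variance). Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma_l^2$. Moreover, $\frac1m\sum_i\|\nabla F_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_g^2$ for all $\mathbf x$.

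Define
$$\bar T=\frac{Tn}m,\qquad \rho=\frac{LD}{G^2\bar T},\qquad \alpha=\frac{p-2}{2p-2},\qquad \sigma^2=\frac{\sigma_l^2}{nK}+\frac{m-n}{n(m-1)}\sigma_g^2 .$$
We take $\alpha=1/2$ for $p=\infty$, omit the last term when $n=m$, and assume $\bar T\ge1$. The rate is described by
$$\Psi(\rho)=\min\Big\{\rho^{\alpha},\ \big(d^{1/2+1/p}\rho\big)^{2/3}\Big\}.$$
The first term is the minimum exactly when $d\ge\rho^{\alpha-1}$. For $\rho\le1$, this holds whenever $d\ge1/\rho$.

### 4.1 Upper Bounds for FedCAMS

**Theorem 4.4.** Let Assumptions 4.1–4.3 hold, and put
$$\bar\eta=\frac{\eta\eta_lK}{\sqrt\epsilon},\qquad \mu=\frac{L\bar\eta\, m}{(1-\beta_1)n}.$$
If $\eta_l\le\sqrt\epsilon/(64KG)$ and $\mu\le1/6$, then Algorithm 1 with Option 1 satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le C\Big[\frac D{\bar\eta T}+L\bar\eta\sigma^2+(L\eta_lKG)^2+G^2\Phi\Big],$$
where $\Phi=\min\{\mu^{1-2/p}+\mu^2\bar T^{2/p},\ \mu^2d^{1+2/p}\}$.

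**Remark 4.5.** The condition on $\eta_l$ keeps $\hat{\mathbf v}_t$ at its floor $\epsilon$, so the server performs momentum SGD. The choice $\eta_l=\Theta(1/(K\sqrt T))$ of Wang et al. meets this condition for large $T$. Theorem 4.7 shows that, under full participation, leaving this regime cannot improve the worst-case rate.

**Corollary 4.6.** Let $\tilde\rho=\rho/(1-\beta_1)$ and suppose $\bar T\ge\big(LD/((1-\beta_1)G^2)\big)^3$. For suitable $\eta$ and $\eta_l$,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le C\Big[\sigma\sqrt{\frac{LD}T}+G^2\Psi(\tilde\rho)\Big].$$

We may always take $\sigma_l,\sigma_g\le G$. The first term is then at most $\sqrt2\,G^2\rho^{1/2}$, so in high dimension the whole bound is $O(G^2\tilde\rho^{\alpha})$.

### 4.2 Lower Bounds for FedCAMS

Call an instance *admissible* if it has exact gradients, satisfies Assumptions 4.1 and 4.2, and has $f(\mathbf x_1)-\inf f\le D$. It then satisfies Assumption 4.3 with $\sigma_l=0$ and $\sigma_g=G$. Throughout this subsection, $m\ge3$ and $d\ge16$ is even.

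**Full Participation:** Here $n=m$ and $\bar T=T$.

**Theorem 4.7.** Let $p\in[2,\infty]$, $\rho\le1$ and $\beta_1\le1-\rho^{1/3}$. For either option and all $\eta,\eta_l,K,\beta_2,\epsilon$, there is an admissible instance on which
$$\min_{t\le T}\|\nabla f(\mathbf x_t)\|^2\ge c\min\{LD,\ G^2\Psi(\rho)\}.$$

The term $LD$ is needed because $\|\nabla f(\mathbf x_1)\|^2\le2LD$ always holds. Combining this observation, Corollary 4.6 and Theorem 4.7 gives the exact rate.

**Corollary 4.8.** Fix $L,D,G$ and $\beta_1$. For all large $T$, the worst-case value of $\min_{t\le T}\|\nabla f(\mathbf x_t)\|^2$ over admissible instances, with the other hyperparameters tuned optimally, is
$$\Theta\Big(\min\Big\{T^{-\frac{p-2}{2p-2}},\ \big(d^{1/2+1/p}/T\big)^{2/3}\Big\}\Big),$$
uniformly in $p,d,m$ and $K$.

| Moment | High-dimensional rate | Holds up to | Rate afterwards |
|---|---|---|---|
| $p=2$ | $1$ | $T\approx d$ | $(d/T)^{2/3}$ |
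| $p=4$ | $T^{-1/3}$ | $T\approx d^{3/2}$ | $(d^{3/4}/T)^{2/3}$ |
| $p=\infty$ | $T^{-1/2}$ | $T\approx d^2$ | $(d^{1/2}/T)^{2/3}$ |

**Remark 4.9.** Since $\alpha\le1/2$, the high-dimensional rate never has linear speedup. For large $Km$, the worst-case rate falls to $O(1/\sqrt{TKm})$ exactly when $T$ is at least of order $d^{2+4/p}(Km)^3$.

**Remark 4.10.** The hard instances have highly compressible updates when $p>2$. If $d\ge1/\rho$, every local update has $q(\Delta_t^i)^2\le C\rho^\alpha$. Nevertheless, at least two fifths of the clients have
$$1-q(\Delta_t^i+\mathbf e_t^i)^2\le C\rho^{1-\alpha}$$
after $C\rho^{\alpha-1}$ visits. Error feedback moves $q$ from nearly $0$ to nearly $1$.

**Partial Participation:** Now $1\le n\le m$ is arbitrary.

**Theorem 4.11.** Let $2\le p<\infty$ and $\Lambda=300\log(2m)/(1-\beta_1)$. Suppose that
$$d\ge1/\rho,\qquad \bar T\ge\Lambda^{p-1}\max\{1,LD/G^2\}^p.$$
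For Option 1, all $\eta,K,\beta_2,\epsilon$ and every $\eta_l\le\sqrt\epsilon/(64KG)$, there is an admissible instance on which
$$\min_{t\le T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\ge c\min\Big\{LD,\ G^2\Big(\frac{LD\,m}{G^2\,Tn}\Big)^{\alpha}\Big\}.$$

**Remark 4.12.** This matches Corollary 4.6. In this regime the rate depends on $T,n,m$ only through the expected number of visits per client. Enlarging the population at a fixed cohort size slows the method down.

## 5 Conclusions and Future Work

We determined the worst-case rate of FedCAMS with the scaled sign from assumptions on the gradients alone. In high dimension it is governed by the tails of the gradient coordinates and the number of visits per client. Appendix D shows that a different scale rule does strictly better at the same communication cost.

The lower bounds use heterogeneous nonconvex clients and hyperparameters that are constant in time. They do not predict behavior on a particular dataset, and we report no experiments. Under partial participation, matching lower bounds remain open for $p=\infty$, for small $d$, and for large local steps that activate the preconditioner.

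## A Proofs in Section 4.1

### A.1 Proof of Theorem 4.4

It suffices to treat finite $p$. Assumption 4.2 for $p=\infty$ implies it for all finite $p$, and we can pass to the limit in the bound.

Put $H=\eta_lKG$, so that $\|\Delta_t^i\|_{(p)}\le H$. The lemmas of Appendix C apply to each client's updates, indexed by its visits and divided by $H/\sqrt d$.

**The server step.** Since $\|\Delta_t^i\|_\infty\le H$, the last claim of Lemma C.1 gives $\|\hat\Delta_t\|_\infty\le64H\le\sqrt\epsilon$. Hence $\hat{\mathbf v}_t\equiv\epsilon$ and
$$\mathbf x_{t+1}=\mathbf x_t+\eta'\mathbf m_t,\qquad \eta'=\eta/\sqrt\epsilon. \tag{1}$$

**Splitting the errors.** Apply Lemma C.2 with $N=1/\mu$ to each client and undo the rescaling. This gives vectors $\mathbf r_t^i$, determined before round $t$ and constant between visits, and vectors $\mathbf b_t^i$ for $i\in\mathcal S_t$. Set
$$\Delta_t=\frac1n\sum_{i\in\mathcal S_t}\Delta_t^i,\qquad \bar{\mathbf r}_t=\frac1n\sum_{i=1}^m\mathbf r_t^i,\qquad \bar{\mathbf b}_t=\frac1n\sum_{i\in\mathcal S_t}\mathbf b_t^i .$$
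Then $\hat\Delta_t=\Delta_t+\bar{\mathbf r}_t-\bar{\mathbf r}_{t+1}-\bar{\mathbf b}_t$.

The number $T_i$ of visits of client $i$ is binomial with mean $\bar T\ge1$. Thus $\mathbb ET_i^2\le2\bar T^2$ and $\mathbb ET_i^{1+2/p}\le2\bar T^{1+2/p}$. Since $\mathcal S_t$ is independent of $\mathbf r_t^i$,
$$\mathbb E\|\mathbf r_t^i\|^2=\frac mn\,\mathbb E\big[\mathbf 1\{i\in\mathcal S_t\}\|\mathbf r_t^i\|^2\big].$$
Cauchy–Schwarz and Lemmas C.1 and C.2 now give
$$\begin{aligned}
\frac1T\sum_t\mathbb E\|\bar{\mathbf r}_t\|^2&\le C\frac{m^2}{n^2}H^2\big(N^{1+2/p}+\bar T^{2/p}\big),\\
\frac1T\sum_t\mathbb E\|\bar{\mathbf b}_t\|^2&\le CH^2N^{-1+2/p},\\
\frac1T\sum_t\mathbb E\|\mathbf m_t\|^2&\le\frac1T\sum_t\mathbb E\|\hat\Delta_t\|^2\le CH^2\bar T^{2/p}.
\end{aligned}\tag{2}$$

**The virtual iterate.** Define
$$\mathbf z_t=\mathbf x_t+\eta'\Big(\frac{\beta_1}{1-\beta_1}\mathbf m_{t-1}+\bar{\mathbf r}_t\Big).$$
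Then $\mathbf z_1=\mathbf x_1$ and $\mathbf z_{t+1}-\mathbf z_t=\eta'(\Delta_t-\bar{\mathbf b}_t)$. Write
$$-\frac{\Delta_t}{\eta_lK}=\nabla f(\mathbf x_t)+\boldsymbol\xi_t+\boldsymbol\zeta_t .$$
Here $\boldsymbol\xi_t$ collects the gradient noise and the client sampling error. It has conditional mean zero and second moment at most $\sigma^2$. The local drift satisfies $\|\boldsymbol\zeta_t\|\le LH$, because local iterates stay within distance $H$ of $\mathbf x_t$. Therefore
$$\mathbf z_{t+1}=\mathbf z_t-\bar\eta\big(\nabla f(\mathbf z_t)+\boldsymbol\xi_t+\mathbf d_t\big),\qquad \mathbf d_t=\nabla f(\mathbf x_t)-\nabla f(\mathbf z_t)+\boldsymbol\zeta_t+\frac{\bar{\mathbf b}_t}{\eta_lK}.$$

**Descent.** Smoothness, Young's inequality and $L\bar\eta\le1/6$ yield
$$\mathbb Ef(\mathbf z_{t+1})\le\mathbb Ef(\mathbf z_t)-\frac{\bar\eta}2\mathbb E\|\nabla f(\mathbf z_t)\|^2+\frac{5\bar\eta}4\mathbb E\|\mathbf d_t\|^2+\frac32L\bar\eta^2\sigma^2 .$$
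Sum over $t$ and use $\|\nabla f(\mathbf x_t)-\nabla f(\mathbf z_t)\|\le L\|\mathbf x_t-\mathbf z_t\|$. The left side of the theorem is at most
$$C\Big[\frac D{\bar\eta T}+L\bar\eta\sigma^2+L^2H^2+\frac1T\sum_t\mathbb E\Big(L^2\|\mathbf x_t-\mathbf z_t\|^2+\frac{\|\bar{\mathbf b}_t\|^2}{\eta_l^2K^2}\Big)\Big]. \tag{3}$$
By (2) and $\eta'H=\bar\eta G$, the last average is at most $CG^2(\mu^{1-2/p}+\mu^2\bar T^{2/p})$.

For the other bound in $\Phi$, take $\mathbf r_t^i=\mathbf e_t^i$ and $\mathbf b_t^i=0$. Lemma C.3 gives $\|\mathbf e_t^i\|\le2d^{1/2+1/p}H$, and hence $\|\hat\Delta_t^i\|\le3d^{1/2+1/p}H$. The last average in (3) is then at most $CG^2\mu^2d^{1+2/p}$. ∎

### A.2 Proof of Corollary 4.6

The hypothesis says that $\tilde\rho\le\bar T^{-2/3}\le1$. Write $\Psi=\Psi(\tilde\rho)$, so that $\Psi\ge\tilde\rho$. Choose
$$\eta_l=\min\Big\{\frac{\sqrt\epsilon}{64KG},\frac{\sqrt{\tilde\rho}}{KL}\Big\}.$$
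Take $\eta$ as large as possible subject to $\mu\le\tilde\rho/(6\Psi)$ and $L\bar\eta^2\sigma^2T\le D$. Since $D/(\bar\eta T)=G^2\tilde\rho/\mu$, the first three terms in Theorem 4.4 have the required size.

If $\Psi$ equals its second branch, then $\mu^2d^{1+2/p}\le\tilde\rho^2d^{1+2/p}/\Psi^2=\Psi$.

Otherwise $\mu\le\tilde\rho^{1-\alpha}$, so $\mu^{1-2/p}\le\tilde\rho^\alpha$. Also,
$$\mu^2\bar T^{2/p}\le\tilde\rho^{\,2-2\alpha-3/p}\le\tilde\rho^\alpha,$$
because $2-3\alpha=\frac{p+2}{2p-2}\ge\frac3p$. In both cases $\Phi\le2\Psi$. ∎

## B Proofs in Section 4.2

### B.1 The Hard Instance

Take $\mathbf x_1=0$ and $\rho\le1$, and write $\Psi=\Psi(\rho)$. For a small absolute constant $c_0$, define
$$R_0=\frac\Psi\rho,\quad R=\lceil R_0\rceil,\quad k=\Big\lceil\frac d{32R}\Big\rceil,\quad \phi=\frac{4k}d,\quad \gamma=c_0\sqrt{\min\{LD,G^2\Psi\}} .$$
Since $\rho^{2/3}\le\Psi\le1$, we have $\rho^{-1/3}\le R_0\le R\le2R_0$. Moreover,
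$$\frac1{8R}\le\phi\le\frac14,\qquad \frac1\phi\ge\frac{\min\{R,d\}}4 .$$
The two branches of $\Psi$ give $\Psi R_0^2\le\min\{R_0,d\}^{1+2/p}$. It follows that
$$\gamma R\le8c_0G\phi^{-1/2-1/p},\qquad \gamma^2\le c_0^2LD\min\{1,R/\bar T\}. \tag{4}$$

**Directions.** Take disjoint sets $J_1,\dots,J_4$ of $k$ coordinates each, with union $J$. Put
$$\mathbf a_1=\frac{\mathbf 1_{J_1}-\mathbf 1_{J_2}}{\sqrt{2k}},\qquad \mathbf a_2=\frac{\mathbf 1_{J_3}-\mathbf 1_{J_4}}{\sqrt{2k}} .$$
Let $\mathbf a_0$ have entries $\pm1/\sqrt d$. Its entries are positive on $J_1\cup J_2$, negative on $J_3\cup J_4$, and sum to zero outside $J$. This is possible because $d$ is even.

The three vectors are orthonormal and orthogonal to $V=\operatorname{span}\{\mathbf 1_J,\mathbf 1_{J^c}\}$. We use the coordinates
$$\tau=\langle\mathbf a_0,\mathbf x\rangle,\qquad y=(\langle\mathbf a_1,\mathbf x\rangle,\langle\mathbf a_2,\mathbf x\rangle),$$
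and identify $\mathbb R^2$ with the span of $\mathbf a_1,\mathbf a_2$.

Let $\mathbf w=A\mathbf 1_J+B\mathbf 1_{J^c}$, where
$$A=\frac{G\phi^{-1/p}}{4\sqrt d},\qquad \frac G{16\sqrt d}\le B\le\frac G{8\sqrt d},\qquad A/B\notin\mathbb Q .$$
In particular, $B\le A/2$.

**A rotating gradient.** Let $\mathbf o(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\Pi(y)=y/\sqrt{1+\|y\|^2}$. Call $\vartheta:\mathbb R\to\mathbb R$ a *phase* if $|\vartheta'|\le\omega$ and $\vartheta'$ is $\omega^2$-Lipschitz. Given a phase, define
$$h(\tau,y)=\frac\gamma\omega\big\langle\Pi(\omega y),\mathbf o(\vartheta(\tau))\big\rangle .$$
We have $\|\Pi\|\le1$ and $\|\nabla\Pi\|\le1$, and the second derivatives of $\Pi$ are bounded. Hence
$$|h|\le\gamma/\omega,\qquad |\partial_\tau h|\le\gamma,\qquad \|\nabla_yh\|\le\gamma,$$
and $h$ is $C_0\gamma\omega$-smooth for an absolute constant $C_0$. We fix $\omega=L/(2C_0\gamma)$. We also allow the choice $h=0$.

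**Clients.** There are $\lfloor m/3\rfloor$ clients of each of the types $+$ and $-$. The rest have type $0$ and form a fraction $\pi_0\in[1/3,3/5]$. Put $\pi_1=1-\pi_0$.

Given $0<\gamma_0\le\gamma$ and $\ell>0$ with $\gamma_0\ell\le D/2$, the losses are
$$F_0=-\gamma_0\tau,\qquad F_\pm=\mp\langle\mathbf w,\mathbf x\rangle+h(\tau,y)+\chi(\tau),$$
where
$$\chi(0)=0,\qquad \chi'(\tau)=\frac{\pi_0}{\pi_1}\min\Big\{\gamma_0,\frac L3(\tau-\ell)_+\Big\}.$$

**Lemma B.1.** For small $c_0$, this instance is admissible. At a point with $y=0$ and $\tau\le\ell$,
$$\nabla f=-\pi_0\gamma_0\mathbf a_0+\pi_1\gamma\,\mathbf o(\vartheta(\tau)), \tag{5}$$
where the last term is absent if $h=0$.

*Proof.* Both $h$ and $\chi$ are $L/2$-smooth. A unit vector in the span of $\mathbf a_1,\mathbf a_2$ has $\|\cdot\|_{(p)}$-norm at most $\sqrt2\phi^{1/p-1/2}$. By (4), $\phi R\ge1/8$ and $\gamma\le c_0G$,
$$\|\nabla F_\pm\|_{(p)}\le\tfrac38G+\tfrac52\gamma+\sqrt2\phi^{1/p-1/2}\gamma\le\big(\tfrac38+Cc_0\big)G\le G .$$
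Also $\|\nabla F_0\|_{(p)}=\gamma_0\le G$.

The terms containing $\mathbf w$ cancel, so $f=-\pi_0\gamma_0\tau+\pi_1(\chi+h)$. This gives (5), $f(0)=0$, and
$$-\inf f\le\gamma_0\ell+\frac{3\gamma_0^2}{2L}+\frac\gamma\omega\le\frac D2+\frac{C\gamma^2}L\le D .\qquad∎$$

**Lemma B.2.** Run error feedback with constant input $\mathbf w$, and let $\mathbf u_j^0$ be the vector compressed at step $j$. Then $\mathbf u_j^0=P_j\mathbf 1_J+Q_j\mathbf 1_{J^c}$, where
$$Q_j\ne0,\qquad P_j\ge\frac A8\min\{j,1/\phi\},\qquad \operatorname{av}[|\mathbf u_j^0|]\le3A .$$

*Proof.* Put $E_j=P_j-|Q_j|$, so that $E_1=A-B\ge A/2$. When $E_j>0$, the scale is $|Q_j|+\phi E_j$. Thus
$$P_{j+1}=(1-\phi)E_j+A,\qquad Q_{j+1}=B-\operatorname{sign}(Q_j)\,\phi E_j .$$
Consequently,
$$(1-2\phi)E_j+A/2\le E_{j+1}\le(1-\phi)E_j+A .$$
Induction gives
$$\frac A\phi\ge E_j\ge\frac A{4\phi}\big(1-(1-2\phi)^j\big)\ge\frac A8\min\{j,1/\phi\}.$$
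This proves the bound on $P_j$, and shows that the scale is at most $B+2A$.

Finally, $E_j$ is a rational combination of $A$ and $B$. Its coefficient $a_j$ on $A$ satisfies $a_1=1$ and $a_{j+1}=(1-\phi\pm\phi)a_j+1>0$. So $Q_{j+1}$ has a nonzero rational coefficient on $A$. Since $A/B$ is irrational, $Q_{j+1}\ne0$. ∎

**Lemma B.3** (Exact hiding). Suppose that on its first $j$ visits a client of type $\pm$ receives points with $y=0$ and $\tau=\tau^{(1)},\dots,\tau^{(j)}\le\ell$. Suppose also that $h=0$, or that
$$\Big\|\sum_{s\le j'}\mathbf o(\vartheta(\tau^{(s)}))\Big\|\le8R\quad\text{for all }j'\le j. \tag{6}$$
Then its $j$-th message is $\pm\eta_lK\,\mathcal C(\mathbf u_j^0)$, which lies in $V$.

*Proof.* Fix a visit and write $\mathbf o=\mathbf o(\vartheta(\tau))$. At $y=\lambda\mathbf o$ we have
$$\partial_\tau h=0,\qquad \nabla_yh=\gamma(1+\omega^2\lambda^2)^{-3/2}\mathbf o .$$
Since $\mathbf w\in V$ and $\chi'(\tau)=0$, local steps preserve $\tau$ and keep $y$ on this line. The recursion for $\lambda$ does not involve $\tau$. Therefore the local update is
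$$\eta_lK(\pm\mathbf w-\tilde\gamma\,\mathbf o),$$
with the same $\tilde\gamma\in[0,\gamma]$ at every visit. If $h=0$, then $\tilde\gamma=0$.

Assume inductively that the earlier messages are as claimed. The vector compressed at visit $j$ is then $\eta_lK(\pm\mathbf u_j^0-\mathbf W_j)$, where
$$\mathbf W_j=\tilde\gamma\sum_{s\le j}\mathbf o(\vartheta(\tau^{(s)})).$$
This vector $\mathbf W_j$ is supported on $J$, and its coordinates sum to zero. By (4), (6) and $\phi R\ge1/8$,
$$\|\mathbf W_j\|_\infty\le\frac{\gamma\min\{j,8R\}}{\sqrt{2k}}\le\frac{46c_0A}{\phi R}\min\{j,8R\}\le368c_0A\min\{j,1/\phi\}\le\frac{P_j}2 .$$
Subtracting $\mathbf W_j$ therefore changes no sign. It also preserves the $\ell_1$ norm, because the signs on $J$ agree and $\mathbf W_j$ sums to zero. Finally, $\mathbf u_j^0$ has no zero entry, so $\mathcal C(-\mathbf u_j^0)=-\mathcal C(\mathbf u_j^0)$. ∎

A client of type $0$ has update $\eta_lK\gamma_0\mathbf a_0$. This is a multiple of a sign vector and is transmitted exactly.

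### B.2 Proof of Theorem 4.7

**The trajectory.** Suppose the server receives $\pi_0\eta_lK\gamma_0\mathbf a_0$ in every round. All its coordinates have magnitude $z=\pi_0\eta_lK\gamma_0/\sqrt d$. Hence $\mathbf x_t=\tau_t\mathbf a_0$, with $\tau_1=0$ and
$$\nu_t:=\tau_{t+1}-\tau_t=\eta\sqrt d\,(1-\beta_1^t)\,b_t .$$
For the two options, respectively,
$$b_t=\frac z{\sqrt{\max\{(1-\beta_2^t)z^2,\epsilon\}}},\qquad b_t=\frac z{\sqrt{1-\beta_2^t}\,z+\epsilon}.$$

For $\beta\in[0,1)$, the sequence $(1-\beta^t)/t$ is nonincreasing. It follows that $b_t$ is nonincreasing and $\sqrt t\,b_t$ is nondecreasing. Set $\ell=\tau_{T+1}$. Then $\ell\le2T\eta\sqrt d\,b_T$. Also $1-\beta_1^R\ge1/2$, because $R\ge\rho^{-1/3}\ge1/(1-\beta_1)$. Therefore, for $R<t\le T$,
$$\nu_t\ge\nu_*:=\frac\ell{4T},\qquad \Big|\frac{\nu_t}{\nu_{t-1}}-1\Big|\le\frac1{t-1}\le\frac1R . \tag{7}$$

The length $\ell=\ell(\gamma_0)$ is continuous in $\gamma_0$. If $\gamma\ell(\gamma)\le D/2$, choose $\gamma_0=\gamma$ and $h=0$. Otherwise choose $\gamma_0<\gamma$ with $\gamma_0\ell(\gamma_0)=D/2$. In this second case $\nu_*\ge D/(8\gamma T)$, and we construct a phase.

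**The phase.** Let $\vartheta_1=0$ and $\vartheta_{t+1}=\vartheta_t+\delta_t$, where
$$\delta_t=\frac\pi R\min\Big\{1,\frac{(t-R)_+}R\Big\}.$$
Put $\varepsilon_1=0$ and $\varepsilon_t=\delta_{t-1}\nu_t/\nu_{t-1}-\delta_t$. For $t\le T$ and $s\in[0,1]$, define
$$\vartheta(\tau_t+s\nu_t)=\vartheta_t+\delta_ts+\varepsilon_ts(1-s)^2 .$$
Values and first derivatives agree at the nodes. Extend $\vartheta$ linearly outside $[0,\ell]$.

The pieces with $t\le R$ vanish. On the other pieces, (7) gives $|\varepsilon_t|\le2\pi/R^2$, so
$$|\vartheta'|\le\frac{3\pi}{R\nu_*},\qquad |\vartheta''|\le\frac{8\pi}{(R\nu_*)^2}.$$
By (4),
$$\frac{10}{R\nu_*}\le\frac{80\gamma T}{RD}\le\frac{80c_0^2L}\gamma\le\omega .$$
Thus $\vartheta$ is a phase.

For $t\ge2R$ we have $\mathbf o(\vartheta_{t+R})=-\mathbf o(\vartheta_t)$. All partial sums of the vectors $\mathbf o(\vartheta_t)$ therefore have norm at most $4R$, and (6) holds.

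**Conclusion.** In both cases, induction on $t$ and Lemma B.3 show that the messages of types $+$ and $-$ cancel. The server receives the constant vector assumed above, so the prescribed trajectory is the actual one. By (5), $\|\nabla f(\mathbf x_t)\|\ge\gamma/3$ for every $t\le T$. ∎

*Proof of Remark 4.10.* The scaled sign of a vector is a nearest multiple of a sign vector. The update $\pm\mathbf w-\tilde\gamma\mathbf o$ has norm at least $G/32$. Its distance from $\pm B\mathbf 1$ is at most
$$A\sqrt{\phi d}+\gamma\le CG\phi^{1/2-1/p}.$$
Hence its $q^2$ is at most $C\phi^{1-2/p}$. Updates of type $0$ have $q=0$.

For $j\ge1/\phi$, the vector $\pm\mathbf u_j^0-\mathbf W_j$ has scale at most $3A$. Its entries on $J$ have magnitude at least $A/(16\phi)$. So $1-q^2\le C\phi$. When $d\ge1/\rho$, the fraction $\phi$ is of order $1/R$, which is of order $\rho^{1-\alpha}$. ∎

### B.3 Proof of Theorem 4.11

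The hypotheses give $\rho\le1$, $\Psi=\rho^\alpha$ and
$$R^2\ge\rho^{-p/(p-1)}\ge\Lambda\bar T\ge\Lambda^2. \tag{8}$$
The condition on $\eta_l$ ensures that (1) holds on every admissible instance. Set
$$\gamma_0=\min\Big\{\gamma,\sqrt{D/(2\bar\eta T)}\Big\},\qquad \nu=\bar\eta\gamma_0,\qquad \ell=\nu T .$$
Then $\gamma_0\ell\le D/2$.

**The trajectory.** Let $\xi_t$ be the fraction of $\mathcal S_t$ that has type $0$. These variables are independent with mean $\pi_0$. Define
$$\bar\xi_t=\beta_1\bar\xi_{t-1}+(1-\beta_1)\xi_t,\qquad \tau_{t+1}=\tau_t+\nu\bar\xi_t,\qquad \bar\xi_0=\tau_1=0 .$$
As long as all messages of types $\pm$ lie in $V$, the point $\mathbf x_t$ has $y=0$ and $\tau=\tau_t\le\ell$.

If $\gamma_0=\gamma$, take $h=0$. Lemma B.3 and (5) then finish the proof.

Otherwise $\nu\ge D/(2\gamma T)$. Put $\delta=n/(mR)$ and $\vartheta(\tau)=\delta\tau/\nu$. By (4), $\delta/\nu\le2c_0^2L/\gamma\le\omega$, so this is a phase. It remains to verify (6) for every client.

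**A deterministic estimate.** Write $\mathbf o_t=\mathbf o(\vartheta(\tau_t))$, which is determined before round $t$. The angle increases by $\delta\bar\xi_t\le\delta$ in round $t$. Since $\mathbf o''=-\mathbf o$, Taylor expansion of $\mathbf o'$ and telescoping give
$$\Big\|\sum_{s\le t}\bar\xi_s\mathbf o_s\Big\|\le\frac2\delta+\frac{T\delta}2 .$$
Summation by parts gives
$$\Big\|\sum_{s\le t}(\bar\xi_s-\bar\xi_{s-1})\mathbf o_s\Big\|\le1+T\delta .$$
Now $\xi_s=\bar\xi_s+\frac{\beta_1}{1-\beta_1}(\bar\xi_s-\bar\xi_{s-1})$ and $T\delta=\bar T/R$. Using (8), we obtain
$$\frac n{m\pi_0}\Big\|\sum_{s\le t}\xi_s\mathbf o_s\Big\|\le6R+\frac{3(1+\bar T/R)}{1-\beta_1}\le7R. \tag{9}$$

**Sampling fluctuations.** For each client $i$,
$$\mathbf M_t^i=\sum_{s\le t}\Big(\mathbf 1\{i\in\mathcal S_s\}-\frac n{m\pi_0}\xi_s\Big)\mathbf o_s$$
is a martingale. Its increments have norm at most $3$ and conditional second moment at most $10n/m$.

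We use the inequality of Freedman (1975). If a real martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its maximum reaches $x$ with probability at most $\exp(-x^2/(2v+2bx))$.

Apply this with $x=R/2$ to both signs of both coordinates. By (8),
$$\mathbb P\Big(\max_{t\le T}\|\mathbf M_t^i\|>R\Big)\le4\exp\Big(-\frac{R^2}{80\bar T+12R}\Big)\le4e^{-\Lambda/92}\le\frac1{2m}.$$

With probability at least $1/2$, this bound and (9) give (6) for all clients. On that event, induction using Lemma B.3 and (5) shows that $\|\nabla f(\mathbf x_t)\|\ge\gamma/3$ for all $t\le T$. Hence $\mathbb E\|\nabla f(\mathbf x_t)\|^2\ge\gamma^2/18$. ∎

## C Supporting Lemmas

Fix $2\le p<\infty$ and an arbitrary sequence with $\operatorname{av}[|\mathbf g_t|^p]\le1$. Starting from $\mathbf e_1=0$, define
$$\mathbf u_t=\mathbf e_t+\mathbf g_t,\qquad s_t=\operatorname{av}[|\mathbf u_t|],\qquad \mathbf e_{t+1}=\mathbf u_t-s_t\operatorname{sign}(\mathbf u_t).$$
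Thus $|\mathbf e_{t+1}|=\big||\mathbf u_t|-s_t\big|$.

The first lemma shows that the scale grows slowly. It also shows that, on average over time, few coordinates lie far above a large scale.

**Lemma C.1.** There are numbers $\lambda_t\ge1$ such that, with $\phi_t=\operatorname{av}[\mathbf 1\{|\mathbf u_t|>128\lambda_t\}]$,
$$s_t\le64\lambda_t,\qquad \lambda_t\le t^{1/p},\qquad \sum_{t\le T}\phi_t\lambda_t^p\le86T\quad\text{for all }T .$$
Moreover, $s_t\le64\sup_r\|\mathbf g_r\|_\infty$.

*Proof.* Call $\theta$ a *level* for $\mathbf e$ if
$$\operatorname{av}[|\mathbf e|]\le\tfrac34\theta,\qquad \operatorname{av}[(|\mathbf e|-\theta)_+]\le\tfrac1{16}\theta .$$
Any number larger than a level is also a level. Let $\theta_t$ be the smallest level for $\mathbf e_t$ that is at least $64$, and put $\lambda_t=\theta_t/64$. We claim that
$$\lambda_{t+1}^p\le\Big(1-\frac{\phi_t}{256}\Big)\lambda_t^p+\frac13 . \tag{10}$$
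The right side always exceeds $1$.

Drop the index $t$ and use primes for $t+1$. Since $\operatorname{av}[|\mathbf g|]\le1$, we have $\big|s-\operatorname{av}[|\mathbf e|]\big|\le1$. In particular, $s\le\theta$.

*Case 1: $s\le\theta/32$.* Then $\operatorname{av}[|\mathbf e|]\le3\theta/64$, so $3\theta/4$ is a level. Minimality forces $\theta=64$. Hence $\operatorname{av}[|\mathbf e'|]\le2s\le4$ and $\theta'=64$, which proves (10).

*Case 2: $s>\theta/32$.* For $a\ge0$ we have $(a-s)_+\le(1-s/\theta)a+(a-\theta)_+$. Since $s$ is the mean of $|\mathbf u|$,
$$\operatorname{av}[|\mathbf e'|]=2\operatorname{av}[(|\mathbf u|-s)_+]\le2s\Big(1-\frac s\theta\Big)+2\Big(\frac\theta{16}+1\Big)\le\frac{21}{32}\theta .$$
Every number at least $7\theta/8$ therefore satisfies the first condition for $\mathbf e'$.

For the second condition, $s\le\theta$ gives the coordinatewise bound
$$(|\mathbf e'|-\theta)_+=(|\mathbf u|-s-\theta)_+\le(|\mathbf e|-\theta)_++(|\mathbf g|-s/2)_+-\frac s2\mathbf 1\{|\mathbf u|>2\theta\}.$$
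Put $I=\operatorname{av}[(|\mathbf g|-s/2)_+]$ and $\delta=I-\phi s/2$. Averaging gives
$$\operatorname{av}[(|\mathbf e'|-\theta)_+]\le\theta/16+\delta .$$

If $\delta\ge0$, then $\theta+16\delta$ is a level for $\mathbf e'$. If $\delta<0$, then $\theta+\delta/4$ is a level: it is at least $7\theta/8$, and the average excess above it is at most $\theta/16+3\delta/4$. In both cases,
$$\theta'\le\max\{64,\ \theta+16I-\phi s/8\}.$$

The inequality $(x-b)_+\le x^p/(pb^{p-1})$ and $s/2>\lambda$ give $I\le\lambda^{1-p}/p$. Hence
$$\lambda'\le\max\Big\{1,\ \lambda\Big(1+\frac{\lambda^{-p}}{4p}-\frac\phi{256}\Big)\Big\}.$$
The $p$-th power of the second entry is at most
$$\lambda^pe^{\lambda^{-p}/4}e^{-p\phi/256}\le\Big(\lambda^p+\frac13\Big)\Big(1-\frac\phi{256}\Big).$$
This proves (10).

Since $\lambda_1=1$, (10) gives $\lambda_t^p\le t$. Summing (10) gives $\sum_{t\le T}\phi_t\lambda_t^p\le256T/3$. For the last claim, rescale so that $\sup_r\|\mathbf g_r\|_\infty=1$. Then $s_t\le64t^{1/p}$ for every finite $p$, and we let $p\to\infty$. ∎

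The next lemma splits the error into a part of moderate size and a part that changes slowly.

**Lemma C.2.** Fix $N\ge1$. Let $\mathbf r_t$ be $\mathbf e_t$ clipped coordinatewise to $[-\ell_t,\ell_t]$, where $\ell_t=256(N^{1+1/p}+t^{1/p})$. Put
$$\mathbf b_t=(\mathbf e_{t+1}-\mathbf r_{t+1})-(\mathbf e_t-\mathbf r_t).$$
Then, for every $T$,
$$\sum_{t\le T}\operatorname{av}[\mathbf r_t^2]\le CT\big(N^{1+2/p}+T^{2/p}\big),\qquad \sum_{t\le T}\operatorname{av}[\mathbf b_t^2]\le CTN^{-1+2/p}.$$

*Proof.* Put $\kappa=N^{1/p}$. Let $U_t=\{j:|u_{t,j}|>\ell_t/2\}$ and $\psi_t=|U_t|/d$. Since $\ell_t/2\ge128\lambda_t$, we have $\psi_t\le\phi_t$. Markov's inequality also gives $\psi_t\le\lambda_t/(N\kappa)$. Using the first bound when $\lambda_t>\kappa$ and the second otherwise,
$$\psi_t\max\{\lambda_t,\kappa\}^p\le1+\phi_t\lambda_t^p . \tag{11}$$

**Bounding $\mathbf b_t$.** The part removed by clipping is $1$-Lipschitz in both the argument and the threshold. On $U_t$, therefore,
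$$|\mathbf b_t|\le|\mathbf g_t|+s_t+\ell_{t+1}-\ell_t\le|\mathbf g_t|+320\lambda_t .$$
Off $U_t$ we have $|\mathbf e_{t+1}|\le\max\{|\mathbf u_t|,s_t\}\le\ell_t/2$, so
$$|\mathbf b_t|=(|\mathbf e_t|-\ell_t)_+\le(|\mathbf g_t|-\kappa)_+ .$$
Also $\operatorname{av}[\mathbf g_t^2\mathbf 1\{|\mathbf g_t|>\kappa\}]\le\kappa^{2-p}$. By (11),
$$\operatorname{av}[\mathbf b_t^2]\le C\kappa^{2-p}+C\psi_t\max\{\lambda_t,\kappa\}^2\le C\kappa^{2-p}(1+\phi_t\lambda_t^p).$$
Sum over $t$ and apply Lemma C.1.

**Bounding $\mathbf r_t$.** We have $\mathbf r_1=0$ and
$$|\mathbf r_{t+1}|\le\min\{|\mathbf u_t|,256N\kappa\}+512t^{1/p}.$$
If $\lambda_t\le\kappa$, the mean square of the minimum is at most $256N\kappa s_t\le CN\kappa^2$. If $\lambda_t>\kappa$, then $\lambda_t^p>N$, and the mean square is at most
$$(128\lambda_t)^2+(256N\kappa)^2\phi_t\le Ct^{2/p}+CN\kappa^2\phi_t\lambda_t^p .$$
Sum over $t$ and apply Lemma C.1 again. ∎

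**Lemma C.3.** For all $t$, $\operatorname{av}[\mathbf e_t^2]\le4d^{1+2/p}$.

*Proof.* Since $\|\mathbf g_t\|_\infty\le d^{1/p}$ and $\mathbf u_t^2\le\mathbf e_t^2+2\mathbf g_t\mathbf u_t$,
$$\operatorname{av}[\mathbf e_{t+1}^2]=\operatorname{av}[\mathbf u_t^2]-s_t^2\le\operatorname{av}[\mathbf e_t^2]+2d^{1/p}s_t-s_t^2 .$$
If $s_t\ge2d^{1/p}$, the mean square does not increase. Otherwise,
$$\operatorname{av}[\mathbf e_{t+1}^2]\le\operatorname{av}[\mathbf u_t^2]\le ds_t^2\le4d^{1+2/p}.\qquad∎$$

## D Additional Discussions

**Other servers.** The proof of Theorem 4.7 needs only that $b_t$ is continuous in $z$ and nonincreasing in $t$, and that $\sqrt t\,b_t$ is nondecreasing. It therefore also covers FedAvg with or without server momentum, FedAdam and FedAdagrad. With $K=1$ and a plain SGD server, it covers distributed EF-signSGD.

**The loss comes from the scale rule.** Let $2<p<\infty$, $\lambda\ge1$ and $S=\lambda\eta_lKG/\sqrt d$, with $\eta_l$ small enough that $S\le\sqrt\epsilon$. Suppose each client clips its update to $[-S,S]$ and runs error feedback on the result with the quantizer $S\operatorname{sign}(\cdot)$.

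This is classical first-order sigma–delta quantization, and its error stays in $[-S,S]$ (see Daubechies and DeVore, 2003). The part removed by clipping has squared norm at most $\lambda^{2-p}(\eta_lKG)^2$.

Apply (3) with $\mathbf r$ equal to the error and $\mathbf b$ equal to the removed part. Theorem 4.4 then holds with $\Phi=\mu^2\lambda^2+\lambda^{2-p}$. For $\tilde\rho\le1$, take $\lambda=\tilde\rho^{-2/(3p-4)}$ and tune as in Appendix A.2, with $\mu\le(\tilde\rho/\lambda^2)^{1/3}/6$. The compression term becomes
$$G^2\tilde\rho^{\,2(p-2)/(3p-4)} .$$
This exponent is larger than $\alpha$ for every $p>2$, and it exceeds $1/2$ when $p>4$. For $p>4$, one bit per coordinate therefore permits linear speedup after a number of rounds independent of $d$, whereas the scaled sign does not.
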